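\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,natbib,amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Risk}{\mathrm{Risk}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf 1}
\renewcommand{\d}{\mathrm d}

\title{Log-optimal calibration on arbitrary sequences\\ and the limits of expert aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well a p-to-e calibrator, or equivalently a monotone density, can be learned online when the densities are unbounded and the data are arbitrary. Let $G_n$ be the log-wealth of the best calibrator in hindsight. We construct one online calibrator whose regret, at every time and on every sequence, is at most an explicit function of $G_n$ and $n$, plus a logarithmic remainder. This function is asymptotically optimal, constants included, whenever $1\le G_n=o(n^2)$. It is asymptotic to $3(G_n\log^2 n/4)^{1/3}$ for weak evidence and to $2\sqrt{G_n}$ for strong evidence. The threshold above which a profit can be guaranteed is $\frac12\log n+(\frac32\log n\log\log n)^{1/2}$, as we show by proving a law of the iterated logarithm for the Grenander likelihood ratio.
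We then prove that expert aggregation, meaning any mixture of fixed calibrators, cannot match these guarantees. Its threshold is $\frac18\log^2 n$. The gap persists for iid data: for every prior there are alternatives against which the mixture test has trivial power after $n$ observations, while our test has power tending to one after $5n/\log n$.
\end{abstract}

\section{Introduction}
This paper is about learning a p-to-e calibrator from the p-values to which it is applied. Following \citet{VW21}, we call a member of the class
\[
\D:=\Bigl\{h:(0,1]\to[0,\infty)\ \text{non-increasing}:\ \int_0^1 h(p)\,\d p=1\Bigr\}
\]
a \emph{calibrator}. It may be unbounded near $0$ and may vanish near $1$. Suppose that p-values $p_1,p_2,\ldots\in(0,1]$ arrive one at a time. An \emph{online calibrator} $\hat h$ selects $\hat h_t\in\D$ as a measurable function of $p_1,\dots,p_{t-1}$, and its \emph{wealth} is
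\[
M_n(\hat h):=\prod_{t=1}^n\hat h_t(p_t).
\]
If each p-value is super-uniform given the past, the wealth is a nonnegative supermartingale. By Ville's inequality, rejecting when it first reaches $1/\alpha$ is then a sequential test of level $\alpha$.

\citet{HWR} formulated the maximization of this wealth as online monotone density estimation under log loss. Their guarantees concern the subclass $\D_{a,b}:=\{h\in\D:a\le h\le b\}$ with known $0<a<b<\infty$, and data that are iid or well spaced. They point to adaptation to the range of the density, and to non-iid alternatives, as desirable extensions. We work with all of $\D$ and with all sequences.

\subsection{Regret and risk for online calibration}
\paragraph{Adversarial setting.}
The benchmark and the regret are
\[
G_n:=\max_{h\in\D}\sum_{t=1}^n\log h(p_t)\ge0,\qquad \Reg(\hat h;n):=G_n-\log M_n(\hat h).
\]
We write $\Reg(\hat h;n,a,b)$ when the maximum is restricted to $\D_{a,b}$. Over $\D$ the worst-case regret is infinite already for $n=1$, because $e^{G_1}=1/p_1$ is not integrable. We therefore ask how small the regret can be as a function of $G_n$.

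\paragraph{Stochastic setting.}
For a law $\Q$ on $(0,1]$, let $K(\Q)$ be the supremum of $\int\log h\,\d\Q$ over bounded $h\in\D$. If $\Q$ has a density $q\in\D$, then $K(\Q)=\int q\log q$, the growth rate of the log-optimal calibrator. For iid p-values with $K(\Q)<\infty$, we set
\[
\Risk_\Q(\hat h;n):=nK(\Q)-\E_\Q\log M_n(\hat h).
\]

Throughout, $\P_0$ and $\E_0$ refer to iid uniform p-values, $F_n$ is the empirical distribution function, and $L_n:=1+\log n$.

\subsection{The Grenander likelihood ratio and universal prediction}
The maximum defining $G_n$ is attained by the estimator of \citet{Gr}, the left derivative of the least concave majorant of $F_n$. The null law of the faces of this majorant is classical \citep{SA,GP}. \citet{GP} used it to prove a central limit theorem for a quadratic analogue of $G_n$.

\citet{HWR} study the online Grenander (OG) algorithm, which plays the current Grenander estimator, and expert aggregation (EA), which plays a posterior mean of fixed calibrators. On $\D_{a,b}$ they prove risk $O(n^{1/3})$ for both. For EA they also prove regret $O(\sqrt{n\log n})$ on well-spaced sequences. \citet{SWZ} apply OG to watermark detection, and show that the admissible unbiased e-processes for that problem are exactly the wealth processes above. \citet{BR} use mixtures of fixed betting functions for conformal change detection.

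When the worst-case regret is finite, it is minimized by the normalized maximum likelihood of \citet{Sh}. \citet{CL} and \citet{GM} bound it through entropy, and the latter also study tempered and weighted versions. For portfolios of finitely many assets, a mixture is minimax up to an additive constant \citep{CO,OC}. \citet{CL} point out that Bayesian averaging can be suboptimal for nonparametric classes. For online isotonic regression, \citet{KKM} obtain regret $O(n^{1/3}\log^{2/3}n)$ with a mixture, against a lower bound of order $n^{1/3}$. Iterated-logarithm regret in one-parameter betting problems is studied by \citet{AR} and \citet{Co}.

\subsection{Our contributions}
\paragraph{Online calibration on arbitrary sequences.}
\begin{itemize}
\item We find the optimal regret as a function of $G_n$, with sharp constants. One calibrator attains it with no knowledge of the horizon or of the range of the density (Theorem~\ref{thm:main}).
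\item We prove a law of the iterated logarithm for $G_n$. It locates the threshold for making a profit, and shows that near this threshold an unknown horizon costs $(1+o(1))\log\log n$ (Theorem~\ref{thm:lil}).
\item We deduce asymptotic optimality relative to the best fixed calibrator under arbitrary dependence. When only $\int q\log q$ is bounded, the minimax risk has order $\sqrt n$ (Corollary~\ref{cor:risk}).
\end{itemize}

\paragraph{Limits of expert aggregation.}
\begin{itemize}
\item The threshold for mixtures of fixed calibrators is $\frac18\log^2 n$, in place of $\frac12\log n$. In sequential testing with iid data, every mixture can lose a factor of order $\log n$ in sample size (Theorem~\ref{thm:mix}).
\item On $\D_{a,b}$, the best regret of any mixture has exact order $n^{1/3}\log^{2/3}n$. This improves the bound $\sqrt{n\log n}$, and shows that no choice of experts is minimax optimal (Theorem~\ref{thm:bounded}).
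\end{itemize}

\paragraph{Organization of the paper.}
Section~\ref{sec:online} defines the calibrator and states its guarantees. Section~\ref{sec:EA} treats expert aggregation and sequential testing. Complete proofs are in Appendix~\ref{app:proofs}, and supporting lemmas are in Appendix~\ref{app:lemmas}.

\section{Online calibration on arbitrary sequences}\label{sec:online}
OG has no useful guarantee on arbitrary sequences. Take $p_t=1$ if $t\equiv1\pmod 4$, and $p_t=\frac12-\frac1{4t}$ otherwise. Every new point falls in the last face of the current majorant, whose slope is at most $\frac12+o(1)$. The wealth of unconstrained OG therefore decays exponentially, although $G_n\ge0.13\,n$ for large $n$. We proceed differently, by prescribing the terminal wealth.

\paragraph{From payoffs to calibrators.}
A \emph{payoff} with horizon $N$ is a coordinatewise non-increasing function $Y:(0,1]^N\to[0,\infty)$ with $0<\E_0Y<\infty$. Let $M_t[Y]$ be obtained from $Y/\E_0Y$ by integrating out the coordinates after time $t$, so that $M_t[Y]=Y/\E_0Y$ for $t\ge N$.

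Let $M$ be any mixture of such processes. It is coordinatewise non-increasing, $M_0=1$, and $\int M_t(p_1,\dots,p_{t-1},u)\,\d u=M_{t-1}$. Monotonicity gives $M_t\le1/(p_1\cdots p_t)<\infty$. Hence $M$ is the wealth of the online calibrator
\[
\hat h_t(u)=M_t(p_1,\dots,p_{t-1},u)/M_{t-1}(p_1,\dots,p_{t-1}),
\]
with $\hat h_t\equiv1$ if the denominator vanishes.

\paragraph{The calibrator $h^\star$.}
For $n\ge3$ and $x>0$, put
\[
b_n(x):=\tfrac12\log n+\sqrt{\tfrac32\,x\log n\log\log n}.
\]
Let $h^\star$ be the online calibrator whose wealth $M^\star$ mixes the following three families of payoffs.
\begin{enumerate}
\item With total weight $\frac12$: the payoffs $Y_{N,\gamma}=e^{(1-\gamma)G_N}$. Here $\gamma$ is uniform on $(0,1)$ and, independently, $N=\lfloor e^S\rfloor$, where $S$ has density $(1+s)^{-2}$ on $(0,\infty)$.
\item With total weight $\frac14$: the indicators of the events
\[
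A_{j,x}=\{G_t\ge b_t(x)\text{ for some }2^j\le t\le2^{j+1}\},
\]
for $j\ge2$ and rational $x>0$. Their weights are proportional to $w_x/(j\log^2j)$, for fixed positive summable $(w_x)$.
\item With total weight $\frac14$: the payoffs $\max_{h\in\D_{1/i,i}}\prod_{t\le N}h(p_t)$, for $N\ge1$ and $i\ge2$, with weights proportional to $(Ni)^{-2}$.
\end{enumerate}
The first family yields the main regret bound. The second is used only for Theorem~\ref{thm:lil}, and the third only for Theorem~\ref{thm:bounded}.

\subsection{Sharp regret bounds}
For $g\ge0$ and $\gamma\in(0,1]$, define
\[
\Lambda_n(\gamma):=(\gamma^{-1}-1)+(\gamma^{-1/2}-1)L_n,\qquad
\rho_n(g):=\min_{0<\gamma\le1}\{\gamma g+\Lambda_n(\gamma)\}.
\]
The minimizer $\gamma_*$ equals $1$ if $g\le1+L_n/2$. Otherwise it solves
\begin{equation}\label{eq:gamma}
g=\gamma_*^{-2}+\tfrac12L_n\gamma_*^{-3/2}.
\end{equation}
Thus $\rho_n(g)=g$ for $g\le1+L_n/2$, and as $n\to\infty$,
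\begin{equation}\label{eq:regimes}
\rho_n(g)\sim\begin{cases}
\bigl(3(s/4)^{1/3}-1\bigr)\log n,& g\sim s\log n,\ s>\frac12,\\
3\,(g\log^2n/4)^{1/3},&\log n\ll g\ll\log^4n,\\
2\sqrt g,&g\gg\log^4n.
\end{cases}
\end{equation}
Choosing $\gamma=\min\{1,\max(g^{-1/2},(L_n/2g)^{2/3})\}$ shows that $\rho_n(g)\le2\sqrt g+3(gL_n^2/4)^{1/3}$ always.

\begin{theorem}[Optimal regret]\label{thm:main}\leavevmode
\begin{enumerate}
\item[(a)] For every $n\ge1$ and every sequence in $(0,1]^n$,
\[
\Reg(h^\star;n)\le\rho_n(G_n)+6\log(G_n+L_n+1)+6.
\]
\item[(b)] If $1\le g_n=o(n^2)$, then
\[
\sup_{\hat h}\ \inf_{p:\,G_n\ge g_n}\log M_n(\hat h)=-\log\P_0(G_n\ge g_n)=g_n-(1+o(1))\rho_n(g_n).
\]
\end{enumerate}
\end{theorem}

The supremum in (b) includes calibrators that know $n$ and $g_n$. The remainder in (a) is $o(\rho_n(G_n))$ as soon as $G_n\gg\log\log n$, so none of the constants in \eqref{eq:regimes} can be improved.

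For testing, there is no need to compute $h^\star$. By (a), the process
\begin{equation}\label{eq:eprocess}
E_n:=(G_n+L_n+1)^{-6}\exp\{G_n-\rho_n(G_n)-6\}
\end{equation}
lies below $M^\star_n$, so it is an e-process. It requires one Grenander fit and the solution of \eqref{eq:gamma}. One may thus choose the calibrator after seeing the p-values, pay an explicit penalty, and retain validity under optional stopping.

\subsection{The threshold for making a profit}
Theorem~\ref{thm:main} places the threshold for a guaranteed profit at $G_n\approx\frac12\log n$. The next result gives the second-order term.

\begin{theorem}[Iterated logarithm]\label{thm:lil}\leavevmode
\begin{enumerate}
\item[(a)] Fix $x>1$. Uniformly over sequences, $G_n\ge b_n(x)$ implies $M_n^\star\ge(\log n)^{x-1-o(1)}$.
\item[(b)] Fix $x>1$ and $\delta>0$. No online calibrator has the property that, for all large $n$, $G_n\ge b_n(x)$ implies $M_n\ge(\log n)^{x-1+\delta}$.
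\item[(c)] Under $\P_0$, almost surely,
\begin{equation}\label{eq:lil}
\limsup_{n\to\infty}\frac{G_n-\frac12\log n}{\sqrt{\frac32\log n\log\log n}}=1.
\end{equation}
\end{enumerate}
\end{theorem}

By (a), $M^\star$ is unbounded on every sequence for which the left side of \eqref{eq:lil} exceeds one. By (c) and Ville's inequality, every online calibrator has bounded wealth on some sequences for which it equals one. We will see that $\P_0(G_n\ge b_n(x))=(\log n)^{-x+o(1)}$. A calibrator that knows $n$ can therefore guarantee the exponent $x$, compared with $x-1$ for an unknown horizon.

\subsection{Log-optimality and risk without boundedness}
\begin{corollary}\label{cor:risk}\leavevmode
\begin{enumerate}
\item[(a)] On every sequence with $G_n/\log n\to\infty$, we have $\liminf(\log M^\star_n)/G_n\ge1$. For stationary ergodic p-values with any marginal law $\Q$, we have $\liminf n^{-1}\log M_n^\star\ge K(\Q)$ almost surely.
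\item[(b)] Fix $K\in(0,\infty)$. Then $\Risk_\Q(h^\star;n)\le(2+o(1))\sqrt{nK}$, uniformly over $K(\Q)\le K$. Conversely, for large $n$, every online calibrator has risk at least $c\sqrt{nK}$ under some $q\in\D$ with $\int q\log q\le K$. Here $c>0$ is universal.
\end{enumerate}
\end{corollary}
For iid data, part (a) gives the asymptotic log-optimality of \citet{HWR} with no bound on the density. Its first assertion also covers dependent data whose evidence grows only slightly faster than $\log n$.

\subsection{Proof sketch for Theorems~\ref{thm:main} and \ref{thm:lil}}
\noindent\textbf{Step 1: the cost of a tempered likelihood ratio.}
Although $e^{G_n}$ is not integrable, $Z_n(\gamma):=\E_0e^{(1-\gamma)G_n}$ is finite for all $\gamma>0$. It can be computed from the law of the faces. Let $r(x):=\Gamma(x+1)e^xx^{-x}$, and let $[z^n]$ denote the coefficient of $z^n$.

\begin{lemma}\label{lem:laplace}
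For $\gamma>0$, put $\theta_k=r(\gamma k)/(\gamma r(k))$. Then
\begin{equation}\label{eq:laplace}
Z_n(\gamma)=\frac{r(n)}{r(\gamma n)}\,[z^n]\exp\Bigl(\sum_{k\ge1}\frac{\theta_k}{k}z^k\Bigr).
\end{equation}
Moreover:
\begin{enumerate}
\item[(i)] For $\gamma\le1$, $\log Z_n(\gamma)\le\Lambda_n(\gamma)+\frac32\log(1/\gamma)+2$.
\item[(ii)] Uniformly in $\gamma\in[\frac12,1]$, $\log Z_n(\gamma)=\Lambda_n(\gamma)+O(1)$.
\item[(iii)] If $\gamma\le1$ and $n\gamma\to\infty$, then $\log Z_n(\gamma)=\Lambda_n(\gamma)+o(\gamma^{-1}+L_n\gamma^{-1/2})$.
\item[(iv)] For $\gamma\ge1$, $\log Z_n(\gamma)\le(\gamma^{-1/2}-1)\log n$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Step 2: removing the horizon.}
A mixture that had to guess $n$ exactly would lose about $\log n$, which is more than the threshold itself. We avoid this loss through the inequality
\begin{equation}\label{eq:early}
\E_0\bigl[e^{(1-\gamma)G_N}\mid p_1,\dots,p_n\bigr]\ge e^{(1-\gamma N/n)_+G_n},\qquad N\ge n,\quad 0<\gamma<1.
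\end{equation}
It shows that all horizons slightly larger than $n$ perform well at time $n$.

\medskip\noindent\textbf{Step 3: the lower bound.}
Exponential tilting locates $G_n$ only up to $o(g)$, an error that may far exceed $\rho_n(g)$. We remove this error by showing that $g\mapsto e^g\,\P_0(G_n\ge g)$ is non-decreasing.

\medskip\noindent\textbf{Step 4: a maximal inequality.}
Like other convex functionals of the empirical measure, $G_t/t$ is a reverse submartingale \citep{MR}. This is too weak for \eqref{eq:lil}, because the mean of $G_t$ is much larger than its fluctuations. We show that refitting the heights after deleting one observation gains, on average, $1/(2t)$ for nearly every face. There are about $\log t$ faces, so this gain lets us center $G_t$.

\begin{lemma}\label{lem:max}
For each $x>0$, both $\P_0(G_n\ge b_n(x))$ and $\P_0(G_t\ge b_t(x)\text{ for some }n\le t\le2n)$ are of the form $(\log n)^{-x+o(1)}$.
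\end{lemma}

\section{The limits of expert aggregation}\label{sec:EA}
For a prior $\pi$ on $\D$, the EA calibrator $h^\pi$ plays the posterior mean. Its wealth is
\[
M^\pi_n=\int\prod_{t=1}^nh(p_t)\,\pi(\d h).
\]
The algorithm of \citet{HWR} is the case where $\pi$ is uniform on a finite set. We allow any prior, which may depend on $n$. The calibrator $h^\star$ is not of this form, since the payoffs that it mixes are not products of a fixed calibrator.

\subsection{The threshold for mixtures, and sequential testing}
Let $\tau^\pi_\alpha$ and $\tau^\star_\alpha$ be the first times at which $M^\pi$ and $M^\star$ reach $1/\alpha$.

\begin{theorem}[Threshold for mixtures]\label{thm:mix}
Fix $\varepsilon>0$.
\begin{enumerate}
\item[(a)] For every sequence of priors $\pi_n$, there are finitely supported laws $\Q_n$ such that, for iid p-values from $\Q_n$,
\[
\P_{\Q_n}\Bigl(G_n\ge(\tfrac18-\varepsilon)\log^2n\ \text{ and }\ M_n^{\pi_n}\le1\Bigr)\to1.
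\]
Moreover, for every $\alpha\in(0,1)$,
\[
\P_{\Q_n}(\tau_\alpha^{\pi_n}\le n)\le\alpha+o(1),\qquad
\P_{\Q_n}(\tau_\alpha^\star\le5n/\log n)\to1.
\]
\item[(b)] There are priors $\pi_n$ on two-bin histograms such that, for large $n$ and every sequence, $G_n\ge(\frac18+\varepsilon)\log^2n$ implies $M_n^{\pi_n}>\log n$.
\end{enumerate}
\end{theorem}

For small $\varepsilon$, on the event in (a), $h^\star$ collects log-wealth at least $(1-o(1))G_n$ while the mixture collects nothing. The laws $\Q_n$ arise by rounding p-values with a decreasing density up to a random grid. Such rounding barely changes the concave majorant, so it barely affects $G_n$. A fixed calibrator, however, profits only if its jumps lie immediately to the right of grid points. The mixture has to pay for guessing those points.

\subsection{Regret of mixtures on bounded classes}
The same obstruction determines the regret of EA in the setting of \citet{HWR}.

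\begin{theorem}\label{thm:bounded}
Fix $0<a<1<b<\infty$. With suprema taken over $(0,1]^n$,
\[
\inf_\pi\sup\Reg(h^\pi;n,a,b)\asymp n^{1/3}\log^{2/3}n,
\qquad\text{whereas}\qquad
\sup\Reg(h^\star;n,a,b)=O(n^{1/3}).
\]
\end{theorem}
The main content is the lower bound for all priors. The upper bound for mixtures adapts the rounding argument of \citet{KKM}. The order $n^{1/3}$ is the one suggested by entropy bounds for normalized maximum likelihood, and we include a short proof for comparison.

\section{Discussion}
The loss from learning a calibrator online is governed, on every sequence, by the single function $\rho_n$. Neither following the Grenander estimator nor mixing fixed calibrators attains it. The examples that defeat mixtures are discrete p-values with unknown support, so they leave open how well mixtures do when the true density is decreasing.

Three other questions remain. The e-process \eqref{eq:eprocess} is cheap to evaluate, but we do not give an efficient way to compute the predictions $h_t^\star$. The constant in Corollary~\ref{cor:risk}(b) is not determined. Finally, our benchmark is the best fixed calibrator, and under dependence a history-dependent oracle may do better than that benchmark.

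\appendix
\section{Proofs}\label{app:proofs}
We write $\ell=\log n$, $L=L_n$ and $H_n=\sum_{k\le n}1/k$, so that $\ell\le H_n\le L$.

\subsection{Proofs of results from Section~\ref{sec:online}}
\subsubsection{Proof of Lemma~\ref{lem:laplace}}
By Lemma~\ref{lem:faces} and the Dirichlet integral
\[
\int_{\sum l_j\le1}\prod_jl_j^{\gamma k_j-1}\,\d l_j=\frac{\prod_j\Gamma(\gamma k_j)}{\Gamma(\gamma n+1)},
\]
we have
\[
Z_n(\gamma)=\frac{n!}{n^{(1-\gamma)n}\Gamma(\gamma n+1)}\sum_{m\ge1}\frac1{m!}\sum_{k_1+\dots+k_m=n}\ \prod_{j=1}^m\frac{k_j^{(1-\gamma)k_j}\Gamma(\gamma k_j)}{k_j!}.
\]
The $j$th factor equals $(\gamma^\gamma e^{1-\gamma})^{k_j}\theta_{k_j}/k_j$, and the prefactor equals $(\gamma^\gamma e^{1-\gamma})^{-n}r(n)/r(\gamma n)$. This proves \eqref{eq:laplace}.

Let $c_n$ be the coefficient in \eqref{eq:laplace}. Differentiating the generating function gives $nc_n=\sum_{k=1}^n\theta_kc_{n-k}$. Suppose that $\gamma\le1$. By Lemma~\ref{lem:r},
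\[
\gamma^{-1/2}\le\theta_k\le\gamma^{-1},\qquad 1\le\frac{r(n)}{r(\gamma n)}\le\gamma^{-1/2},\qquad
\sum_{k\le n}\frac{\theta_k}k\le\sum_{k\le n}\frac{1+\sqrt{2\pi\gamma k}}{\gamma k\,r(k)}\le\frac1\gamma+\frac{L}{\sqrt\gamma}.
\]
Since $nc_n\le\gamma^{-1}\sum_{j<n}c_j\le\gamma^{-1}\exp(\sum_{k\le n}\theta_k/k)$, we obtain (i).

For a lower bound, take independent Poisson variables $N_k$ with means $\theta_k/k$, for $k\le\gamma n/2$. Then $\E\sum kN_k\le n/2$, so Markov's inequality gives
\[
nZ_n(\gamma)\ge nc_n\ge\sum_{j<n}c_j\ge\P\Bigl(\sum kN_k<n\Bigr)\exp\Bigl(\sum_{k\le\gamma n/2}\frac{\theta_k}k\Bigr)\ge\frac12\exp\Bigl(\sum_{k\le\gamma n/2}\frac{\theta_k}k\Bigr).
\]
Together with $\theta_k\ge\gamma^{-1/2}$ and (i), this proves (ii).

For (iii), fix $k_0$ and use $\theta_k\ge1/(\gamma r(k))$ for $k\le k_0$. Once $n\gamma$ is large,
\[
\sum_{k\le\gamma n/2}\frac{\theta_k}k\ge\frac1\gamma\sum_{k\le k_0}\frac1{k\,r(k)}+\frac{L-\log(1/\gamma)-O_{k_0}(1)}{\sqrt\gamma}.
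\]
The first sum on the right tends to $1$ as $k_0\to\infty$. Also $\log(1/\gamma)+O(1)=o(\gamma^{-1/2}+L)$, uniformly in $\gamma\le1$. With (i), this proves (iii).

Finally, if $\gamma\ge1$, then $r(n)\le r(\gamma n)$ and $\theta_k\le\theta:=\gamma^{-1/2}\le1$. Hence
\[
Z_n(\gamma)\le[z^n](1-z)^{-\theta}=\prod_{k\le n}\Bigl(1+\frac{\theta-1}k\Bigr)\le n^{\theta-1},
\]
which is (iv). \hfill$\blacksquare$

\subsubsection{Proof of Theorem~\ref{thm:main}(a): the regret bound}
We first prove \eqref{eq:early}. The Grenander estimator $f$ at time $n$ satisfies $\int f\log f=G_n/n$. Jensen's inequality under the density $f$ gives $\int f^{1-\gamma}\ge e^{-\gamma G_n/n}$. Using $f$ as a candidate in the definition of $G_N$, we find
\[
\E_0\bigl[e^{(1-\gamma)G_N}\mid p_1,\dots,p_n\bigr]\ge e^{(1-\gamma)G_n}\Bigl(\int f^{1-\gamma}\Bigr)^{N-n}\ge e^{(1-\gamma N/n)G_n}.
\]
The left side is also at least $1$, which proves \eqref{eq:early}.

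We now prove a slightly stronger statement than (a). For every $n$ and $g\ge0$ there is $\lambda\in[0,1]$, not depending on the data, such that on every sequence
\begin{equation}\label{eq:affine}
\log M_n^\star\ge g-\rho_n(g)+\lambda(G_n-g)-6\log(g+L+1)-6.
\end{equation}
Part (a) is the case $g=G_n$.

Let $B=g+L+1\ge2$ and $\epsilon=1/B$. By \eqref{eq:gamma}, $\gamma_*\ge B^{-1/2}$. Put $\lambda=(1-\gamma_*e^\epsilon)_+$, and consider the parameters
\[
\gamma\in[\gamma_*e^{-\epsilon},\gamma_*],\qquad S\in[\ell,\ell+\epsilon].
\]
For these, $n\le N\le ne^\epsilon$ and $L\le L_N\le Le^\epsilon$. By \eqref{eq:early} and Lemma~\ref{lem:laplace}(i),
\[
M_n[Y_{N,\gamma}]\ge\gamma^{3/2}\exp\{\lambda G_n-\Lambda_N(\gamma)-2\}.
\]
Moreover,
\[
(1-\lambda)g+\Lambda_N(\gamma)\le e^{3\epsilon/2}\bigl(\gamma_*g+\gamma_*^{-1}+L\gamma_*^{-1/2}\bigr)-L-1\le\rho_n(g)+2.24.
\]
Indeed, the bracket equals $\rho_n(g)+L+1\le B$, and $(e^{3\epsilon/2}-1)B\le2(e^{3/4}-1)<2.24$.

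The range of $S$ has prior probability $\epsilon/(L(L+\epsilon))\ge B^{-3}$. Over the range of $\gamma$,
\[
\int\gamma^{3/2}\,\d\gamma=\tfrac25\gamma_*^{5/2}(1-e^{-5\epsilon/2})\ge\tfrac12B^{-9/4}.
\]
The family has total weight $\frac12$. Since $3+\frac94\le6$ and $2+2.24+2\log2\le6$, we obtain \eqref{eq:affine}. \hfill$\blacksquare$

\subsubsection{Proof of Theorem~\ref{thm:main}(b): optimality}
Write $g=g_n$. Every wealth process has $\E_0M_n=1$, so its infimum over $\{G_n\ge g\}$ is at most $1/\P_0(G_n\ge g)$. The payoff $\one\{G_n\ge g\}$ attains this bound. It remains to show that
\[
\log T(g)\sim\rho_n(g),\qquad\text{where}\quad T(g):=e^g\,\P_0(G_n\ge g).
\]

For $c\le1$ and $h\in\D$, the function $c^{-1}h(\cdot/c)\one_{(0,c]}$ lies in $\D$. Hence multiplying all p-values by $c$ increases $G_n$ by at least $n\log(1/c)$. Conditioning on all p-values being at most $e^{-y/n}$ gives
\[
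\P_0(G_n\ge x+y)\ge e^{-y}\,\P_0(G_n\ge x),\qquad x,y\ge0.
\]
Thus $T$ is non-decreasing, with $T(0)=1$. It follows that
\begin{equation}\label{eq:T}
\E_0\bigl[e^{G_n};G_n\le g\bigr]\le1+\int_0^gT(x)\,\d x\le(1+g)T(g).
\end{equation}
Passing to subsequences, we may assume that $g/L\to s\in[0,\infty]$.

\medskip\noindent\textbf{The case $s\le\frac12$.}
Here $\rho_n(g)\sim g$. For each $\delta>0$, Lemma~\ref{lem:laplace}(iv) with $\gamma$ slightly above $1$ and Chernoff's bound give $\P_0(G_n\ge(1-\delta)g)\to1$. Hence
\[
g\ge\log T(g)\ge\log T((1-\delta)g)=(1-\delta)g-o(1).
\]

\noindent\textbf{The case $s>\frac12$.}
By \eqref{eq:gamma}, $\limsup\gamma_*<1$ and $n\gamma_*\ge n/\sqrt g\to\infty$. Put $A=\gamma_*^{-1}+L\gamma_*^{-1/2}\to\infty$. Then \eqref{eq:gamma} also gives $\rho_n(g)\ge\gamma_*g\ge A/2$ and $g\le A^2$. Chernoff's bound and Lemma~\ref{lem:laplace}(i) yield $\log T(g)\le\rho_n(g)+o(A)$.

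For the reverse inequality, we may assume that $\gamma_*^{-1}/A\to w\in[0,1]$. Let $\chi(c)=w/c+(1-w)/\sqrt c$. By Lemma~\ref{lem:laplace}(iii), for each $c$ near $1$,
\[
\log Z_n(c\gamma_*)=A\chi(c)-L+o(A).
\]
Also $\gamma_*g/A\to-\chi'(1)$, and $\rho_n(g)=A(\chi(1)-\chi'(1))-L+o(A)$.

Fix $c>1$ near $1$, and consider the law with density $e^{(1-c\gamma_*)G_n}/Z_n(c\gamma_*)$ with respect to $\P_0$. Under this law, Chernoff's bound and the last display show that $\gamma_*G_n/A\to-\chi'(c)$ in probability. Since $-\chi'(c)<-\chi'(1)$, with probability tending to one we have both $G_n\le g$ and $c\gamma_*G_n\ge-Ac\chi'(c)-o(A)$. Therefore
\[
\tfrac12Z_n(c\gamma_*)\le e^{Ac\chi'(c)+o(A)}\,\E_0\bigl[e^{G_n};G_n\le g\bigr].
\]
By \eqref{eq:T}, $\log T(g)\ge A(\chi(c)-c\chi'(c))-L-o(A)$. Letting $c\downarrow1$ completes the proof. \hfill$\blacksquare$

\subsubsection{Proof of Lemma~\ref{lem:max}}
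Put $\beta=\sqrt{\ell\log\ell}$ and $y=\sqrt{3x/2}$, so that $b_n(x)=\ell/2+y\beta$. Let $V_n=(G_n-\ell/2)/\beta$.

\medskip\noindent\textbf{A fixed time.}
For $\theta>0$, Lemma~\ref{lem:laplace}(ii) with $1-\gamma=\theta\beta/\ell$ gives
\begin{equation}\label{eq:moderate}
\E_0\,\ell^{\,\theta V_n}=\ell^{\,3\theta^2/8+o(1)}.
\end{equation}
Taking $\theta=4y/3$ shows that $\P_0(V_n\ge y)\le\ell^{-x+o(1)}$. Under the law tilted by $\ell^{\theta V_n}$, \eqref{eq:moderate} implies that $V_n\to3\theta/4$ in probability. So for $\theta>4y/3$ we have $\P_0(V_n\ge y)\ge\ell^{-3\theta^2/8-o(1)}$. Letting $\theta\downarrow4y/3$ proves the first claim. For the second claim, only the upper bound remains.

\medskip\noindent\textbf{The backward drift.}
Let $\mathcal E_t$ be generated by the order statistics of $p_1,\dots,p_t$ and by $p_{t+1},p_{t+2},\dots$. Let the faces at time $t$, from left to right, have counts $k_j$, lengths $l_j$ and heights $f_j$, for $1\le j\le m_t$. Put $f_{m_t+1}=0$. Call face $j$ \emph{free} if $k_j\ge2$ and $(1-1/k_j)f_j\ge f_{j+1}$. Let $m_t^*$ be the number of free faces.

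Given $\mathcal E_t$, the observation $p_t$ lies in face $j$ with probability $k_j/t$. In that case, keeping the same calibrator shows that $G_{t-1}\ge G_t-\log f_j$. If the face is free, the heights $(k_i-\one\{i=j\})/((t-1)l_i)$ also define a calibrator. It gives
\[
G_{t-1}\ge G_t-\log f_j+a(k_j)-a(t),
\]
where
\[
a(k):=1+(k-1)\log\Bigl(1-\frac1k\Bigr)=\sum_{i\ge1}\frac{k^{-i}}{i(i+1)}\in\Bigl[\frac1{2k},\frac1k\Bigr].
\]
Averaging over $j$, we obtain
\begin{equation}\label{eq:drift}
\E_0[G_{t-1}\mid\mathcal E_t]\ge\Bigl(1-\frac1t\Bigr)G_t+\frac{m_t^*/2-1}{t}.
\end{equation}

\noindent\textbf{Most faces are free.}
Let $n\le t\le2n$, $C=\sqrt{2x+6}$ and $k_0=\lceil\ell^{2x+10}\rceil$. By Lemma~\ref{lem:faces}, the counts are distributed as the cycle lengths of a uniform permutation. We use three estimates.

First, $m_t$ is distributed as a sum of independent Bernoulli variables with means $1,\frac12,\dots,\frac1t$. Hence $\P_0(m_t\le\ell-C\beta)\le\exp(-C^2\beta^2/(2H_t))$, and $\E_0m_t^2=O(\ell^2)$.

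Second, let $W$ be the number of faces with $k_j\le k_0$. Counting the invariant sets of the permutation whose cycles all have length at most $k_0$ gives
\[
\E_02^W=\sum_{i\le t}[z^i]\exp\Bigl(\sum_{k\le k_0}z^k/k\Bigr)\le ek_0.
\]
Hence $\P_0(W\ge\beta)\le ek_02^{-\beta}$.

Third, list the faces in random order and condition on the counts. The lengths are then proportional to independent variables $\Gamma_j\sim\mathrm{Gamma}(k_j)$. Suppose that a face with $k_j\ge2$ is not free. Then $\log\Gamma_j$ lies in one of at most $m_t$ intervals that are determined by the other variables, each of length $\log(k_j/(k_j-1))\le2/k_j$. The density of $\log\Gamma_j$ is at most $k_j/r(k_j)\le\sqrt{k_j/(2\pi)}$. Thus the probability that some face with $k_j>k_0$ is not free is at most $k_0^{-1/2}\E_0m_t^2$.

Put $\mu=\ell/2-C\beta$ and $\Delta_t=(\mu+1-m_t^*/2)_+$. Outside the three events above, $m_t^*\ge\ell-(C+1)\beta$, so $\Delta_t=0$ for large $n$. The three events have total probability $O(\ell^{-x-2})$, and $\Delta_t\le\ell$. Therefore
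\begin{equation}\label{eq:deficit}
\max_{n\le t\le2n}\E_0\Delta_t=O(\ell^{-x-1}).
\end{equation}

\noindent\textbf{The maximal inequality.}
Fix a small $\eta>0$ and let $N=\lfloor(1+\eta)n\rfloor$. By \eqref{eq:drift},
\[
X_t:=\frac{G_t-\mu}{t}+\sum_{s=t+1}^N\frac{\Delta_s}{s(s-1)},\qquad n\le t\le N,
\]
is a reverse submartingale with respect to $(\mathcal E_t)$. If $G_t\ge b_t(x)$ for some $t$ in this range, then $nX_t\ge(1-\eta)(y+C)\beta$.

Apply Doob's inequality to $(nX_t-(1-2\eta)(y+C)\beta)_+$, and note that $n\sum_{s>n}1/(s(s-1))=1$. With $y'=y-2\eta(y+C)>0$, we get
\[
\P_0\bigl(G_t\ge b_t(x)\text{ for some }n\le t\le N\bigr)\le\frac{\beta\,\E_0(V_n-y')_++\max_t\E_0\Delta_t}{\eta(y+C)\beta}.
\]
For fixed $\theta>0$ and large $n$, we have $v_+\le\ell^{\theta v}$ for all real $v$. So \eqref{eq:moderate} and \eqref{eq:deficit} bound the right side by $\ell^{-2y'^2/3+o(1)}$. Cover $[n,2n]$ by $O(1/\eta)$ such windows, and let $\eta\downarrow0$. \hfill$\blacksquare$

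\subsubsection{Proof of Theorem~\ref{thm:lil}}
Let $x$ be rational, and suppose that $G_n\ge b_n(x)$ with $2^j\le n\le2^{j+1}$. Then $A_{j,x}$ has occurred by time $n$. By Lemma~\ref{lem:max},
\[
M_n[\one_{A_{j,x}}]=1/\P_0(A_{j,x})=j^{x-o(1)}.
\]
This payoff has weight $j^{-1-o(1)}$, which proves (a) for rational $x$. Other values of $x$ follow by approximation from below.

For (b) and (c), let $B_j=\{G_{2^j}\ge b_{2^j}(x)\}$, so that $\P_0(B_j)=j^{-x+o(1)}$. For a square integrable symmetric function $Y$ of $N$ iid variables and $n\le N$,
\[
\Var\bigl(\E[Y\mid p_1,\dots,p_n]\bigr)\le\frac nN\Var(Y).
\]
Indeed, the Hoeffding component of order $i\ge1$ retains the fraction $\binom ni/\binom Ni\le n/N$ of its variance; compare \citet{DKS}. Hence
\[
|\mathrm{Cov}(\one_{B_i},\one_{B_j})|\le2^{-|i-j|/2}\sqrt{\P_0(B_i)\P_0(B_j)}.
\]
Consequently, any sum $W$ of finitely many distinct $\one_{B_j}$ satisfies $\Var(W)\le6\,\E_0W$.

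If $x<1$, then $\sum_j\P_0(B_j)=\infty$, and Chebyshev's inequality shows that almost surely infinitely many $B_j$ occur. If $x>1$, then $\sum_j\P_0(A_{j,x})<\infty$, so almost surely only finitely many $A_{j,x}$ occur. This proves (c).

For (b), take $W=\sum_{j=J}^{2J}\one_{B_j}$. The second moment method gives
\[
\P_0(W>0)\ge\frac{\E_0W}{6+\E_0W}=J^{1-x+o(1)}.
\]
A calibrator as in (b) would give $\P_0(W>0)\le(J\log2)^{1-x-\delta}$ by Ville's inequality, a contradiction. \hfill$\blacksquare$

\subsubsection{Proof of Corollary~\ref{cor:risk}}
If $G_n/\log n\to\infty$, the bound in Theorem~\ref{thm:main}(a) is $o(G_n)$. For ergodic p-values, the ergodic theorem applied to each member of a maximizing sequence of calibrators gives $\liminf G_n/n\ge K(\Q)$ almost surely. This proves (a) when $K(\Q)>0$. When $K(\Q)=0$, use \eqref{eq:affine} with $g=0$.

For the upper bound in (b), take expectations in \eqref{eq:affine} with $g=nK(\Q)\le\E_\Q G_n$. Since $\rho_n$ is non-decreasing, the risk is at most $\rho_n(nK)+O(\log n)$.

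For the lower bound we use mutual information, as in \citet{YB}. Let $d=\lfloor\sqrt{nK}/4\rfloor$ and $I_j=(4^{-j}/n,4^{1-j}/n]$ for $1\le j\le d$. For $\omega\in\{0,1\}^d$, let $q_\omega$ equal $4^j(1+\omega_j)$ on $I_j$, equal $4^{d+1}$ on $(0,4^{-d}/n]$, and be constant on $(1/n,1]$ with total integral one. The mass of $(0,1/n]$ lies between $1/n$ and $(6d+4)/n$. So for large $n$ the constant lies in $[0,1]$, we have $q_\omega\in\D$, and
\[
\int q_\omega\log q_\omega\le\frac{(6d+4)(d+1)\log4}{n}\le K.
\]

Let $\omega$ be uniform. Since $M_n$ is a probability density on $(0,1]^n$, the average risk is at least the mutual information between $\omega$ and the sample. By independence of the $\omega_j$, this is at least the sum over $j$ of the mutual information between $\omega_j$ and the indicator that $I_j$ is empty. The interval $I_j$ has mass $3(1+\omega_j)/n$, so it is empty with probability tending to $e^{-3}$ or $e^{-6}$ according to $\omega_j$. Each of the $d$ terms is therefore bounded below by a positive constant. \hfill$\blacksquare$

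\subsection{Proofs of results from Section~\ref{sec:EA}}
In bounding the wealth of a fixed $h\in\D$ from above, we may assume that $h$ is left-continuous and that $h(1)>0$. Indeed, the left-continuous version is at least as large, and $h\le h_\epsilon/(1-\epsilon)$ for $h_\epsilon=(1-\epsilon)h+\epsilon$, where we may let $\epsilon\downarrow0$. We can then write $\log h(p)=\log h(1)+\nu([p,1))$ for a measure $\nu$ on $(0,1)$. For any distribution function $F$ with a bounded density $q$, Fubini's theorem gives
\begin{equation}\label{eq:parts}
\sum_{i\le t}\log h(p_i)=t\int q\log h+\int t\bigl(F_t(s)-F(s)\bigr)\,\nu(\d s).
\end{equation}
We also write $u(s)=\log(s/(1-s))$ and $\sigma(s)=\sqrt{s(1-s)}$. Note that $e^{-|u|}/4\le\sigma^2\le e^{-|u|}$.

\subsubsection{Proof of Theorem~\ref{thm:mix}(a): the lower bound for mixtures}
\textbf{The alternatives.}
Fix a small $\delta>0$. Let $F$ and $q=F'$ be given by Lemma~\ref{lem:profile}, with
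\[
U=(1-\delta)\ell,\qquad\zeta(u)=\sqrt{(1-2\delta)(\ell-|u|)}.
\]
For large $n$ we have $q\in\D$. Moreover, $\sup|q-1|\to0$ and $\int(q-1)^2=O(\ell^2/n)$.

Cut $\{s:-U\le u(s)<U\}$ into $J=\lceil\ell^2\rceil$ blocks $B_j=[s_{j-1},s_j)$ of equal length in the variable $u$. Put $\sigma_j^2=s_{j-1}(1-s_j)$. Draw grid points $\xi_j$ as in Lemma~\ref{lem:grid}, which applies with $w_j=\sigma_j^2/(2\ell)$. Let $\Q$ be the law of a draw from $q$ rounded up to the set $\{\xi_1,\dots,\xi_J,1\}$. Define $\Q^0$ in the same way from a uniform draw. The asymptotic estimates below are uniform over grids.

\medskip\noindent\textbf{The benchmark is large.}
Let $\bar q\in\D$ be the average of $q$ over each rounding cell, and put $\kappa=\int\bar q\log\bar q$. Then
\[
\kappa=\E_\Q\log\bar q(p_1)=\KL(\Q\|\Q^0)=O(\ell^2/n).
\]
For $\sqrt\ell\le|u|\le U$, Lemma~\ref{lem:profile} gives $|q-1|=(1+o(1))\zeta/(2\sigma\sqrt n)$. The right side varies by a factor $1+o(1)$ within each cell contained in this range. Since $\kappa\sim\frac12\int(\bar q-1)^2$, we obtain
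\[
n\kappa\ge\frac{1-o(1)}8\int_{-U}^U\zeta^2\,\d u=\frac{(1-2\delta)(1-\delta^2)-o(1)}8\,\ell^2.
\]
The variance of $\log\bar q(p_1)$ is $O(\kappa)$. By Chebyshev's inequality, with probability tending to one, $G_t\ge(1-o(1))t\kappa$ both at $t=n$ and at $t=\lfloor5n/\ell\rfloor$.

For small $\delta$, the first bound gives $G_n\ge(\frac18-\varepsilon)\ell^2$. The second gives $G_t\ge0.6\,\ell$. Then \eqref{eq:affine} with $g=0.6\,\ell$, together with \eqref{eq:regimes}, shows that $\log M^\star_t$ is at least a positive multiple of $\ell$. This proves the claims about $G_n$ and $\tau^\star_\alpha$.

\medskip\noindent\textbf{Early times.}
Let $n'=\lceil n/\ell^3\rceil$. Since $n'\kappa\to0$, Pinsker's inequality shows that the total variation distance between samples of size $n'$ from $\Q$ and from $\Q^0$ tends to zero. The law $\Q^0$ is super-uniform. Hence Ville's inequality gives $\P_\Q(\tau^{\pi_n}_\alpha\le n')\le\alpha+o(1)$.

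\medskip\noindent\textbf{Typical samples.}
Call a sample of size $t\in[n',n]$ with values in $\{\xi_1,\dots,\xi_J,1\}$ \emph{typical} if
\[
F_t(\xi_j)\le F(\xi_j)+\ell^{1/4}\sigma_j/\sqrt t\qquad\text{for all }j.
\]
We have $n'\sigma_j^2\ge n^{\delta-o(1)}$. For each $j$ and each dyadic range of $t$, Bernstein's maximal inequality therefore bounds the probability of a violation by $e^{-c\sqrt\ell}$. There are $O(\ell^2\log\ell)$ such pairs. Thus, with probability tending to one, $(p_1,\dots,p_t)$ is typical for every $t\in[n',n]$.

Put $z_j^2=(1-\frac32\delta)\log(n\sigma_j^2)$. For large $n$, a typical sample satisfies $t(F_t(\xi_i)-\xi_i)\le z_j\sigma_j\sqrt t$ for $i\in\{j-1,j\}$, where $\xi_0=0$. With $d(s)$ as in Lemma~\ref{lem:grid}, it follows that
\begin{equation}\label{eq:spike}
t(F_t(s)-s)\le z_j\sigma_j\sqrt t-n'd(s),\qquad s\in B_j.
\end{equation}
Outside the blocks we have $F_t(s)\le s$. For $s<s_0$ this holds because $F_t(s)=0$. For $s_J\le s<1$ it holds because $t\,d(s)\ge tw_J\ge z_J\sigma_J\sqrt t$.

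\medskip\noindent\textbf{No fixed calibrator profits on average.}
Fix $h\in\D$. Let $W(h)$ be the largest value of $\prod_{i\le t}h(p_i)$ over typical samples of all sizes $t\in[n',n]$. This quantity depends on the grid. We claim that, for large $n$ and all $h$,
\begin{equation}\label{eq:noprofit}
\E_{\rm grid}W(h)\le1.
\end{equation}

Let $v_j=\nu(B_j)$ and $\vartheta_j(p)=\nu(B_j\cap[p,1))$. The function $\log h$ is the sum of the $\vartheta_j$ and a remainder, all of which are non-increasing. Chebyshev's association inequality, with Jensen's inequality for the remainder, gives
\[
-\int\log h=\log\int e^{\log h-\int\log h}\ge\sum_j\log\int e^{\vartheta_j-\int\vartheta_j}.
\]
Suppose that $v_j>0$. The function $\vartheta_j/v_j$ takes values in $[0,1]$, equals $1$ to the left of $B_j$, and equals $0$ to its right. Its variance under the uniform law is thus at least $\sigma_j^2$. Under its exponential tilt with parameter $v\ge0$, the variance is at least $e^{-v}\sigma_j^2$. Integrating twice up to $\min(v_j,\delta)$, and using convexity beyond $\delta$, we obtain
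\[
-\int\log h\ge\sum_j\tfrac12e^{-\delta}\sigma_j^2v_j\min(v_j,\delta).
\]
Now apply \eqref{eq:parts} with the uniform density, together with \eqref{eq:spike}. For a typical sample,
\begin{equation}\label{eq:blocks}
\sum_{i\le t}\log h(p_i)\le\sum_j\Bigl[v_jz_j\sigma_j\sqrt t-\tfrac12e^{-\delta}t\sigma_j^2v_j\min(v_j,\delta)\Bigr]-n'\sum_j\int_{B_j}d(s)\,\nu(\d s).
\end{equation}

We show that the $j$th bracket is at most $\log(1+n'w_jv_j/2)$. If $v_j\ge\delta$, the bracket is negative for large $n$. If $v_j<\delta$, it is at most $z_j\min(y,y_0)$, where
\[
y=v_j\sigma_j\sqrt n,\qquad y_0=e^\delta z_j/2\ge1.
\]
Also $n'w_jv_j/2\ge Ry$, where $R=\sigma_j\sqrt n/(4\ell^4)$. Since $e^\delta(1-\frac32\delta)<1$ and $\log(n\sigma_j^2)\ge\delta\ell-O(1)$, for large $n$ we have
\[
z_jy_0=\tfrac12e^\delta z_j^2\le\log R\le\log(1+Ry_0).
\]
The function $y\mapsto\log(1+Ry)$ is concave, increasing, and zero at $0$. Hence $z_j\min(y,y_0)\le\log(1+Ry)$ for all $y\ge0$, as required.

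Substituting into \eqref{eq:blocks}, we find
\[
W(h)\le\prod_j\Bigl(1+\frac{n'w_jv_j}2\Bigr)\exp\Bigl(-n'\sum_j\int_{B_j}d(s)\,\nu(\d s)\Bigr).
\]
Lemma~\ref{lem:grid} now gives \eqref{eq:noprofit}.

\medskip\noindent\textbf{Conclusion.}
By \eqref{eq:noprofit} and Tonelli's theorem, some grid satisfies $\int W(h)\,\pi_n(\d h)\le1$. Let $\Q_n$ be the corresponding law. With probability tending to one, $M_t^{\pi_n}\le1$ for all $t\in[n',n]$. Together with the bound for early times, this proves the remaining claims. \hfill$\blacksquare$

\subsubsection{Proof of Theorem~\ref{thm:mix}(b): sharpness of the constant}
The prior is a version of the average likelihood ratio of \citet{Wa}. Fix $0<\delta<4\varepsilon$, and take $F$ and $q$ from Lemma~\ref{lem:profile} with
\[
U=\ell-\tfrac32\log\ell,\qquad\zeta(u)=\sqrt{(1+\delta)\ell-|u|}.
\]
Then $\zeta/(\sigma\sqrt n)\to0$ uniformly, so $\sup|q-1|\to0$. Let $s_*=1/(n\ell^3)$. Give prior mass $\frac12$ to the calibrator $1-1/n+\ell^3\one_{(0,s_*]}$. With the remaining mass, draw $u(s)$ uniformly from $[-U,U]$ and use the two-bin histogram that gives mass $F(s)$ to $(0,s]$.

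Suppose that $M_n^{\pi_n}\le\ell$. If some p-value were at most $s_*$, the first expert would have wealth at least $\ell^3/e$. So for large $n$ all p-values exceed $s_*$.

Next, suppose that $F_n(s)>F(s)$ for some $s$ with $|u(s)|\le U-1$. For $s'\in[s,s+\sigma(s)/\sqrt n]$, we then have $F_n(s')\ge F(s')-2\sigma(s)/\sqrt n$. Write $\mathrm{kl}$ for the Bernoulli divergence. The expert with knot $s'$ has log-wealth
\[
n\,\mathrm{kl}(F(s'),s')+n\bigl(F_n(s')-F(s')\bigr)\log\frac{F(s')(1-s')}{s'(1-F(s'))}\ge\bigl(\tfrac12-o(1)\bigr)\zeta(u(s))^2.
\]
These knots occupy an interval of length $(1+o(1))/(\sigma(s)\sqrt n)$ in the variable $u$. Their prior mass is thus at least $c\,\ell^{-1}e^{(|u(s)|-\ell)/2}$. It follows that $M_n^{\pi_n}\ge n^{\delta/2-o(1)}>\ell$, a contradiction. Hence $F_n\le F$ on $[e_n,1-e_n]$, where $u(e_n)=1-U$ and $e_n\asymp\ell^{3/2}/n$.

Define a density $\tilde q$ from $q$ by two changes. Spread the mass of $(0,e_n]$ uniformly over $(0,s_*]$, and add the mass of $(1-e_n,1]$ uniformly to $(1-2e_n,1-e_n]$. The distribution function of $\tilde q$ lies above $F_n$ everywhere. So, for every $h\in\D$,
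\[
\int\log h\,\d F_n\le\int\tilde q\log h\le\int\tilde q\log\tilde q=\int(\tilde q\log\tilde q-\tilde q+1).
\]
The two modified ends contribute $O(e_n\log\ell)$ to the last integral. Lemma~\ref{lem:profile} bounds the rest, and we obtain
\[
G_n\le\frac{1+o(1)}8\int_{-U}^U\zeta^2\,\d u+O(\ell^{3/2}\log\ell)\le\frac{1+2\delta+o(1)}8\,\ell^2.
\]
For large $n$, this is less than $(\frac18+\varepsilon)\ell^2$. \hfill$\blacksquare$

\subsubsection{Proof of Theorem~\ref{thm:bounded}}
\textbf{Lower bound for mixtures.}
Choose $c\in(0,\frac12]$ such that $q(s)=1+c(1-2s)$ belongs to $\D_{a,b}$, and let $F$ be its distribution function. Cut $[0,1)$ into $m=\lceil(n/\ell)^{1/3}\rceil$ equal segments, and each segment into $R=\lceil\ell\rceil$ equal blocks. Apply Lemma~\ref{lem:grid} to all blocks but the first, with $w_j=1/(2Rm)$.

Let $p_i$ be $F^{-1}(i/n)$ rounded up to the next grid point or to $1$. Then $F_n(s)\le F(s)-d(s)/2$ for all $s<1$, and $|F_n-F|\le1/n$ at grid points. By \eqref{eq:parts} and Lemma~\ref{lem:grid}, every $h\in\D$ satisfies
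\[
\log\E_{\rm grid}\prod_{i\le n}h(p_i)\le n\int q\log q-n\KL(q\|h)-\sum_j\log\Bigl(1+\frac{n\,\nu(B_j)}{8Rm}\Bigr).
\]

Consider a segment $I$ other than the first. If $\nu(I)\ge c/(4m)$, its blocks contribute at least $\log(1+nc/(32Rm^2))\ge\ell/4$ to the last sum, for large $n$.

Suppose instead that $\nu(I)<c/(4m)$. Since $(\log q)'\le-c$, the function $x=\log(q/h)$ drops by at least $c/(4m)$ between any point of the left half of $I$ and its translate by $1/(2m)$. So $|x|\ge c/(8m)$ on at least half of $I$. We have $\KL(q\|h)=\int q\,(x-1+e^{-x})$, with a nonnegative integrand. Hence $I$ contributes at least a constant multiple of $n/m^3\asymp\ell$ to $n\KL(q\|h)$.

Summing over segments and integrating over $\pi$, we find a grid for which
\[
\log M^\pi_n\le n\int q\log q-c'm\ell,
\]
where $c'>0$ depends only on $c$. On the other hand, let $\bar q\in\D_{a,b}$ be the average of $q$ over each rounding cell. Its measure $\nu$ is supported on the grid and has mass at most $\log3$. By \eqref{eq:parts},
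\[
\sum_{i\le n}\log\bar q(p_i)\ge n\int q\log q-n\KL(q\|\bar q)-\log3.
\]
Here $n\KL(q\|\bar q)=O(n/(Rm)^2)=o(n^{1/3})$. The regret is therefore at least a constant multiple of $m\ell\asymp n^{1/3}\ell^{2/3}$.

\medskip\noindent\textbf{Upper bound for mixtures.}
Let $h\in\D_{a,b}$ and put $h(0)=b$. Define $h^+=h((i-1)/n)$ on $((i-1)/n,i/n]$. Then $h^+\ge h$ and $\int h^+\le1+b/n$. Let $\eta=(\ell/n)^{1/3}$, let $\omega$ be uniform on $[0,1)$, and set
\[
\vartheta=\eta\lfloor\omega+\eta^{-1}\log h^+\rfloor.
\]
This function is non-increasing and has mean $\log h^+$. Hoeffding's lemma gives $\E e^\vartheta\le h^+e^{\eta^2/8}$. By Jensen's inequality, on any given sequence some realization of the calibrator $e^\vartheta/\int e^\vartheta$ loses at most $b+n\eta^2/8$ in log-wealth relative to $h$.

As $h$ and $\omega$ vary, there are at most $(n+1)^{3+\eta^{-1}\log(b/a)}$ possible functions $\vartheta$. The uniform prior on the corresponding calibrators has regret $O(n\eta^2+\ell/\eta)=O(n^{1/3}\ell^{2/3})$.

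\medskip\noindent\textbf{Upper bound for $h^\star$.}
Enlarging the class, we may take $(a,b)=(1/i,i)$. It suffices to show that the payoff $Y=\max_{h\in\D_{a,b}}\prod_{t\le n}h(p_t)$ satisfies $\log\E_0Y=O(n^{1/3})$.

Within a face, the empirical distribution is stochastically larger than the uniform one. By Jensen's inequality, face $j$ therefore contributes at most $k_j\log\bar h_j$ to the log-wealth of $h$, where $\bar h_j\in[a,b]$ is the average of $h$ over the face. Let $\iota(x)=x-1-\log x$. Since $\sum_jk_j\bar h_j/f_j\le n$, we get
\[
Y\le e^{G_n}\prod_j\max_{a\le x\le b}e^{-k_j\iota(x/f_j)}.
\]
With $V=\log(b/a)$,
\[
\int_0^\infty\max_{a\le x\le b}e^{-k\iota(x/f)}\,\frac{\d f}f=V+\int_{-\infty}^\infty e^{-k\iota(e^w)}\,\d w=V+\frac{r(k)}k.
\]
Apply Lemma~\ref{lem:faces} and drop the constraint $\sum l_j\le1$. For every $s>0$,
\[
\E_0Y\le r(n)\,[z^n]\frac1{1-z}\exp\Bigl(V\sum_{k\ge1}\frac{z^k}{r(k)}\Bigr)
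\le r(n)\exp\Bigl(sn+V\sum_{k\ge1}\frac{e^{-sk}}{\sqrt{2\pi k}}\Bigr)
\le r(n)\,e^{sn+V/\sqrt{2s}}.
\]
Taking $s=n^{-2/3}$ completes the proof. \hfill$\blacksquare$

\section{Supporting lemmas}\label{app:lemmas}
The \emph{faces} at time $n$ are the maximal left-open, right-closed intervals on which the Grenander estimator is a positive constant. If face $j$ has length $l_j$ and contains $k_j$ observations, its height is $f_j=k_j/(nl_j)$. Thus $G_n=\sum_jk_j\log f_j$. The following description is classical \citep{SA,GP}.

\begin{lemma}[Law of the faces]\label{lem:faces}
List the $m$ faces in uniformly random order. Under $\P_0$, the law of $(m,k_1,\dots,k_m,l_1,\dots,l_m)$ is
\[
\frac{n!}{m!}\prod_{j=1}^m\frac{l_j^{k_j-1}}{k_j!}\,\d l_j
\qquad\text{on}\qquad\Bigl\{k_j\ge1,\ \sum k_j=n,\ l_j>0,\ \sum l_j\le1\Bigr\}.
\]
In particular, the counts are distributed as the cycle lengths of a uniform permutation of $n$ letters. Given the counts, the lengths are proportional to independent $\mathrm{Gamma}(k_j)$ variables.
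\end{lemma}
\begin{proof}
The first $n$ spacings of the sample have density $n!$ on the simplex. Split them into consecutive groups with sizes $k_j$ and sums $l_j$. Up to a null set, these groups are the faces exactly when two conditions hold: $k_j/l_j$ decreases in $j$, and each proper initial segment of group $j$ has mean spacing larger than $l_j/k_j$.

For almost every vector of spacings, exactly one of the $k_j$ cyclic shifts of a group satisfies the second condition. It is the shift that starts after the minimum of the centered partial sums. So group $j$ contributes the volume $k_j^{-1}l_j^{k_j-1}\,\d l_j/(k_j-1)!$. Listing the faces in random order replaces the first condition by the factor $1/m!$.

Integrating out the lengths leaves $(m!\prod_jk_j)^{-1}$, which is the law of randomly listed cycle lengths. Given the counts, $(l_1,\dots,l_m,1-\sum l_j)$ is $\mathrm{Dirichlet}(k_1,\dots,k_m,1)$.
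\end{proof}

\begin{lemma}\label{lem:r}
On $(0,\infty)$, the function $r(x)$ is increasing and $r(x)/\sqrt x$ is decreasing. Moreover,
\[
\max\{1,\sqrt{2\pi x}\}\le r(x)\le1+\sqrt{2\pi x},\qquad\sum_{k\ge1}\frac1{k\,r(k)}=1.
\]
\end{lemma}
\begin{proof}
The digamma bounds $\log x-1/x<\psi(x)<\log x-1/(2x)$ give $0<(\log r)'(x)<1/(2x)$. This proves both monotonicity claims. The lower bounds follow from $r(0+)=1$ and Stirling's formula.

Stirling's bound also gives $r(x)-\sqrt{2\pi x}\le\sqrt{2\pi x}\,(e^{1/(12x)}-1)$. The right side is decreasing, and is less than $1$ at $x=\frac18$. For $x\le\frac18$, use $\Gamma(x+1)\le1$ and $\sqrt x\,(1-\log x)\le2e^{-1/2}$ to get $r(x)\le e^{1.22\sqrt x}\le1+2\sqrt x$.

Finally, $1/(k\,r(k))=k^{k-1}e^{-k}/k!$ is the Borel distribution with parameter one.
\end{proof}

\begin{lemma}[Random grids]\label{lem:grid}
Let $0<s_0<\dots<s_J\le1$, $B_0=[0,s_0)$ and $B_j=[s_{j-1},s_j)$. For $1\le j\le J$, let the $\xi_j$ be independent and uniform on the left half of $B_j$, and put $\xi_0=0$. Let
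\[
d(s)=s-\max\{\xi_j:\xi_j\le s\}.
\]
Suppose that $0<w_j\le\frac12\min(|B_{j-1}|,|B_j|)$. Then, for every $\lambda>0$ and every measure $\nu$ that is finite on $[s_0,s_J)$,
\[
\E\exp\Bigl(-\lambda\sum_{j=1}^J\int_{B_j}d(s)\,\nu(\d s)\Bigr)\le\prod_{j=1}^J\Bigl(1+\frac{\lambda w_j\nu(B_j)}2\Bigr)^{-1}.
\]
\end{lemma}
\begin{proof}
For $s\in B_j$, put $d_j(s)=s-\xi_j$ if $s\ge\xi_j$, and $d_j(s)=w_j$ otherwise. Then $d\ge d_j$ on $B_j$, and the functions $d_j$ are independent. Each $d_j(s)$ is stochastically larger than a uniform variable on $[0,w_j]$. Let $x=\lambda w_j\nu(B_j)$. If $x>0$, Jensen's inequality for the normalized restriction of $\nu$ to $B_j$ gives
\[
\E\exp\Bigl(-\lambda\int_{B_j}d_j\,\d\nu\Bigr)\le\sup_{s\in B_j}\E e^{-\lambda\nu(B_j)d_j(s)}\le\frac{1-e^{-x}}x\le\frac1{1+x/2}.
\]
Multiply these bounds over $j$.
\end{proof}

\begin{lemma}\label{lem:profile}
Let $\zeta$ be positive and concave on $[-U,U]$, with $|\zeta'|\le\zeta/2$. Define
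\[
F(s)=s+n^{-1/2}\zeta(u(s))\,\sigma(s)\qquad\text{for }|u(s)|\le U,
\]
and extend $F$ linearly to $F(0)=0$ and $F(1)=1$. Then $F$ is concave. On the middle range, its derivative satisfies
\[
q=1+\frac{\zeta'+(\frac12-s)\zeta}{\sigma\sqrt n},\qquad n(q-1)^2\,\d s=\bigl(\zeta'+(\tfrac12-s)\zeta\bigr)^2\,\d u.
\]
Also $|q-1|\le\zeta/(\sigma\sqrt n)$ everywhere, where on each outer interval $\zeta$ and $\sigma$ are evaluated at the inner endpoint.
\end{lemma}
\begin{proof}
The formulas follow from $\d s/\d u=\sigma^2$ and $\d\sigma/\d u=(\frac12-s)\sigma$. Differentiating once more, in the sense of distributions, gives
\[
\frac{\d q}{\d u}=\frac{\zeta''-\zeta/4}{\sigma\sqrt n}\le0.
\]
The slope on the left outer interval is $1+(1-s)\zeta/(\sigma\sqrt n)$, and on the right one it is $1-s\zeta/(\sigma\sqrt n)$, each evaluated at the inner endpoint. The condition $|\zeta'|\le\zeta/2$ gives concavity at both junctions, and also the bound on $|q-1|$.
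\end{proof}

\end{document}
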